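\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pw}{\Phi^{\mathrm{wc}}}
\newcommand{\Pa}{\Phi^{\mathrm{all}}}
\newcommand{\disc}{\int_0^\infty e^{-\rho t}}

\begin{document}
\title{The Cost of Exploration under Knightian Uncertainty Can Be of Order $\lambda\ln(1/\lambda)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In entropy-regularized reinforcement learning with temperature $\lambda$ and discount rate $\rho$, exploration costs exactly $\lambda/(2\rho)$ in the scalar linear-quadratic (LQ) problem, and Li, Fei and Fei found that volatility uncertainty leaves this number unchanged. We show that uncertainty can change even the order of the cost when several models are worst-case at once. The noise is a $G$-Brownian motion whose covariances form a polytope, nature may react to the sampled action, and actions lie in a polyhedron of $\R^m$. We assume bounded, uniformly elliptic dynamics, a nondegenerate optimal action and, in state dimension at least three, a Cordes condition. The worst-case loss of the optimal Gibbs policy, divided by $\lambda\ln(1/\lambda)$, then converges as $\lambda\to0$. We compute the limit from the number of binding models and constraints, characterize when it is positive, and show that $m/(2\rho)$ is its sharp upper bound. In a two-dimensional LQ problem with uncertain correlation, the limit is positive at every nonzero level of uncertainty. The logarithm persists if the agent plays the mode of its policy. For Hamiltonians concave in the action, it disappears if the entropy reward is left out of the value function.
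\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} agent that learns by reinforcement must try actions that it does not believe to be best. In continuous time, Wang, Zariphopoulou and Zhou \cite{WZZ} model this by randomized controls whose entropy is rewarded at a temperature $\lambda$. They call the resulting loss of true reward the exploration cost, and show that it equals $\lambda/(2\rho)$ in the scalar linear-quadratic (LQ) problem with discount rate $\rho$.

Outside the LQ class, the error estimates for diffusions contain a logarithm. Tang, Zhang and Zhou \cite{TZZ} prove convergence of the regularized value function, with rate $\lambda\ln(1/\lambda)$ in a temperature control problem. Sethi, \v{S}i\v{s}ka and Zhang \cite{SSZ} and Pham, Zhang and Zhu \cite{PZZ} obtain related bounds for drift control. A logarithm in the value function need not mean a loss, since the regularized value includes the entropy itself. Indeed, for finite-state jump processes with continuous actions, Zhong and Ouyang \cite{ZO} bound the true loss by $O(\lambda)$ plus a discretization error, under growth conditions on the Hamiltonian. With finitely many states and actions the loss is exponentially small \cite{MC}.

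These results concern a single model. Li, Fei and Fei \cite{LFF} bring Knightian uncertainty into the framework of \cite{WZZ} by using Peng's $G$-Brownian motion \cite{Peng}. In the scalar LQ problem they recover the cost $\lambda/(2\rho)$, and conclude that it does not depend on the degree of uncertainty. Their value function is concave, so the largest volatility is the worst case for every action. With two noises and an uncertain correlation, the worst case depends on the action, and the best action may be one at which two models tie. \emph{What does exploration cost when several models are worst-case at once?} Three difficulties arise.
\begin{enumerate}
\item The Hamiltonian has a kink at the optimal action. The Gibbs policy has width $\lambda$ across the kink and $\sqrt\lambda$ along it, so the leading term of its entropy is a discontinuous function of the state.
\item The true reward and the regularized reward have different worst-case priors. The cost therefore cannot be read off from the value function.
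\item The Hamilton--Jacobi--Bellman (HJB) equation is in general neither convex nor concave, and the policy depends on the second derivatives of its solution.
\end{enumerate}

Write $\ell=\lambda\ln(1/\lambda)$ and let $m$ be the dimension of the action. We work with a polytope of covariances and let nature react to the sampled action. Our assumptions (A1)--(A3) require bounded uniformly elliptic dynamics, a Cordes condition that is automatic in state dimensions one and two, and a nondegenerate optimal action. The results are as follows.
\begin{itemize}
\item The cost is $(\Phi-\Pw)\ell+o(\ell)$ (Theorem 2). Let $\nu$ count the models and constraints that bind at the optimal action. Then $\Phi$ is the expected discounted integral of $(m+\nu-1)/2$ under nature's equilibrium mixture, and $\Pw$ is its smallest expectation over priors that use only binding models. The difference is either identically zero or everywhere positive, and its sharp upper bound is $m/(2\rho)$.
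\item Suppose that the Hamiltonian is uniformly strongly concave in the action. If the dynamics are known, or if the state is scalar and only its volatility is uncertain, the cost is $\lambda\Phi+o(\lambda)$ (Theorem 3). This extends the formula of \cite{WZZ,LFF}, to first order, to nonlinear and constrained problems.
\item In a two-dimensional LQ problem with correlation in $[-\delta,\delta]$, the cost is $\lambda/(2\rho)$ for $\delta=0$ and has exact order $\ell$ for every $\delta\in(0,1)$ (Proposition 2).
\item Playing the mode of the optimal policy does not remove the logarithm. For concave Hamiltonians, the Gibbs policy built from the unregularized value function has asymptotically the same entropy and loses at most $m\lambda/\rho$ (Proposition 4).
\end{itemize}

A two-step example shows the mechanism. The agent picks $u$, nature picks a sign, and the agent receives $\pm u$. The plus sign leads to a state where the policy has width $\lambda$, and the minus sign to one where it has width $\sqrt\lambda$. The entropy rewards in these states are about $-\ell$ and $-\ell/2$. The regularized agent equalizes $u-\ell$ and $-u-\ell/2$, so it plays $u=\ell/4$ and loses $\ell/4$ in the worst case. It gives up true reward to insure its future entropy reward.

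Entropy regularization of robust Markov decision processes is studied in \cite{MJ}, and convergence of the regularized robust value with continuous actions in \cite{LSZ}. It is observed in \cite{YZX,ZCG} that entropy rewards can mislead an agent, and \cite{YZX} examines experimentally the effect of omitting them. To our knowledge, no earlier work gives a lower bound of order $\lambda\ln(1/\lambda)$ for the true loss, or its leading coefficient under model uncertainty beyond the scalar LQ problem.

Section II formulates the model, and Section III solves the HJB equation. Section IV treats the LQ problem with uncertain correlation. Section V determines the exploration cost, and Section VI concludes. Two lemmas are proved in the appendices.

\section{Basic Model}
\subsection{Controlled Dynamics under Sublinear Expectation}
Let $B$ be a $d$-dimensional $G$-Brownian motion with covariance set $\operatorname{conv}\{\Sigma_1,\dots,\Sigma_N\}$. Thus the lower expectation is an infimum over the martingale laws under which $d\langle B\rangle_t/dt$ lies in this set \cite{Peng}. The state $x_t\in\R^n$ obeys
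\begin{equation}\label{sde}
dx_t=b(x_t,u_t)\,dt+\sum_{k,l}h_{kl}(x_t,u_t)\,d\langle B^k,B^l\rangle_t+\sigma(x_t,u_t)\,dB_t,
\end{equation}
and the agent receives $r\,dt+\sum_{k,l}\gamma_{kl}\,d\langle B^k,B^l\rangle_t$, where $r$ and $\gamma$ also depend on $(x_t,u_t)$. We speak of \emph{pure volatility uncertainty} if $h=0$ and $\gamma=0$. The model of \cite{LFF} is of this kind, with $n=d=m=1$.

\emph{Model $i$} has coefficients
\[
b_i=b+\sum_{k,l}h_{kl}\Sigma_i^{kl},\qquad a_i=\sigma\Sigma_i\sigma^\top,\qquad r_i=r+\sum_{k,l}\gamma_{kl}\Sigma_i^{kl}.
\]
We put $\beta_i=(b_i,\frac12a_i)$ and $\D v=(Dv,D^2v)$, so that its generator is $\beta_i\cdot\D v=b_i\cdot Dv+\frac12\tr(a_iD^2v)$. Actions belong to a polyhedron
\[
U=\{u\in\R^m:\ c_k(u)\ge0\ \text{ for }N<k\le N'\}
\]
with nonempty interior, where the $c_k$ are nonconstant affine functions. The case $U=\R^m$ is allowed. Matrices carry the Frobenius norm, and the positive constants $c,C$ do not depend on $\lambda$.

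\begin{itemize}
\item[(A1)] The functions $\beta_i,r_i$ are Borel in $x$ and $C^2$ in $u$. On $\R^n\times U$, for $k=0,1,2$,
\[
|D_u^k\beta_i|\le C,\quad |D_u^kr_i|\le C(1+|x|+|u|)^{2-k},\quad r_i\le C(1+|x|^2)-c|u|^2,\quad a_i\ge c\,\Id.
\]
\item[(A2)] There are $p>n$ and $\varepsilon<1/C_p$ such that $\min_{t>0}|t\,a_i(x,u)-\Id|\le\varepsilon$ for all $i,x,u$. Here $C_p$ is the best constant in the Calder\'on--Zygmund inequality $\|D^2w\|_{L^p}\le C_p\|\Delta w\|_{L^p}$, $w\in C_c^\infty(\R^n)$.
\end{itemize}

For $n\le2$, the Cordes condition (A2) follows from (A1). The minimum is zero if $n=1$. If $n=2$, its square is $1-2\det a_i/|a_i|^2\le1-c$, while $C_2=1$ and $\limsup_{p\downarrow2}C_p\le1$ by the Riesz--Thorin theorem.

\subsection{Exploratory Dynamics}
A \emph{policy} is a Borel probability kernel $\theta(du|x)$ on $U$. In the sampling scheme of \cite{LFF}, the agent draws $u$ and the state then receives an increment of $B$. That increment is $G$-independent of the past, so its covariance may depend on the draw. Accordingly, nature chooses a progressively measurable family of probability vectors $q_t(u)=(q_t^i(u))_{i\le N}$. For functions $f_i(x,u)$ we write
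\[
\tilde f_t=\int_U\sum_iq_t^i(u)f_i(X_t,u)\,\theta(du|X_t).
\]
A \emph{prior} for $\theta$ is a pair $(X,q)$ on some filtered probability space such that $X$ is an It\^o process with $X_0=x$, drift $\tilde b_t$ and covariance rate $\tilde a_t$. We denote by $\mathcal E_x^\theta$ and $\hat\E_x^\theta$ the infimum and supremum of expectations over priors. In the model of \cite{LFF}, $\tilde a_t$ ranges over $[\underline\sigma^2,\overline\sigma^2]\int\sigma^2d\theta$, which gives their exploratory equation.

A policy is \emph{admissible} if the following hold for each initial state:
\begin{enumerate}
\item[(i)] for every Borel map $\iota:\R^n\times U\to\{1,\dots,N\}$ there is a prior in which $q_t(u)$ is the point mass at $\iota(X_t,u)$;
\item[(ii)] $\E\disc\int_U|u|^2\theta(du|X_t)\,dt<\infty$ under every prior.
\end{enumerate}
Under (A1), condition (i) always holds, by fact (K2) of Appendix A.

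\subsection{Entropy Regularization}
Let $\mathcal H(\pi)=-\int_U\pi\ln\pi\,du$, with $\mathcal H(\pi)=-\infty$ if $\pi$ has no density. For $\rho>0$ and $0\le\lambda\le1/e$, define
\[
J_\lambda^\theta(x)=\mathcal E_x^\theta\Big[\disc\big(\tilde r_t+\lambda\mathcal H(\theta(\cdot|X_t))\big)dt\Big],\qquad V_\lambda=\sup_{\theta\text{ admissible}}J_\lambda^\theta .
\]
The entropy term is omitted if $\lambda=0$, so $V_0$ is the non-exploratory value function. The expectations are defined in $[-\infty,\infty)$, because $\mathcal H(\pi)\le C+\int|u|^2d\pi$.

\section{HJB Equations and the Optimal Gibbs Policy}
For a vector--matrix pair $j$, set
\[
\psi_i(x,u,j)=r_i(x,u)+\beta_i(x,u)\cdot j,\qquad \Psi=\min_i\psi_i,
\]
\[
H_0(x,j)=\max_{u\in U}\Psi,\qquad H_\lambda(x,j)=\lambda\ln\int_Ue^{\Psi/\lambda}du,\qquad \pi_\lambda(du|x,j)=e^{(\Psi-H_\lambda)/\lambda}du .
\]
In particular,
\begin{equation}\label{gibbs}
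\int_U\Psi\,d\pi_\lambda+\lambda\mathcal H(\pi_\lambda)=H_\lambda .
\end{equation}

Let $\mathcal Y$ be the Banach space with norm $\|f\|_{\mathcal Y}=\sup_x(1+|x|^2)^{-1}\|f\|_{L^p(x+[0,1]^n)}$. Let $\mathcal W$ consist of the $v\in W^{2,p}_{\rm loc}$ with $\|v\|_{\mathcal W}=\||v|+|\D v|\|_{\mathcal Y}<\infty$. We call a family $(e_\lambda)$ \emph{negligible} if $e_\lambda\to0$ in measure on bounded sets as $\lambda\to0$, and $|e_\lambda|\le M_\lambda^\alpha$ for some bounded family $(M_\lambda)$ in $\mathcal Y$ and some $\alpha\in[1,p/n)$.

Let $\mathcal B$ be the set of pairs $(b,\frac12a)$ with $|b|\le C$, $c\,\Id\le a\le C\,\Id$ and $\min_{t>0}|ta-\Id|\le\varepsilon$. It is compact and convex. We choose the constants so that it contains $(0,\frac12\Id)$ and every $\beta_i(x,u)$. A \emph{$\mathcal B$-process} is an It\^o process whose drift and half covariance rate form a process $\beta_t\in\mathcal B$. The following lemma collects the classical analytic tools in the form we need.

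\begin{lemma}
Assume (A1)--(A2), and let $X$ denote a $\mathcal B$-process started at $x$.
\begin{enumerate}
\item[(a)] $\E\disc|f(X_t)|dt\le C(1+|x|^2)\|f\|_{\mathcal Y}$. If $(e_\lambda)$ is negligible, then $\E\disc|e_\lambda(X_t)|dt\to0$, uniformly over $X$ and locally uniformly in $x$.
\item[(b)] If $\varphi\in\mathcal W$, then $\varphi(x)=\E\disc(\rho\varphi-\beta_t\cdot\D\varphi)(X_t)\,dt$.
\item[(c)] Let $H$ be Borel, with $H(\cdot,0)\in\mathcal Y$ and $H(x,j)-H(x,j')\le\max_{\beta\in\mathcal B}\beta\cdot(j-j')$ for all $x,j,j'$. Then $\rho v=H(\cdot,\D v)$ a.e.\ has a unique solution $v\in\mathcal W$. If $\varphi\in\mathcal W$ has residual $e=H(\cdot,\D\varphi)-\rho\varphi$, then $\|v-\varphi\|_{\mathcal W}\le C\|e\|_{\mathcal Y}$ with $C$ independent of $H$, and
\[
v(x)-\varphi(x)=\E\disc e(X_t)\,dt\quad\text{for some }X.
\]
If $e\le0$ and $e$ is not a.e.\ zero, then $v<\varphi$ everywhere.
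\end{enumerate}
\end{lemma}

The proof is in Appendix A. Part (b) lets us evaluate a policy with a test function. Given an admissible $\theta$, running payoffs $f_i$ and $\varphi\in\mathcal W$, put
\[
e(x)=\int_U\min_i\big(f_i+\beta_i\cdot\D\varphi\big)\,\theta(du|x)-\rho\varphi(x).
\]
Under every prior, $\tilde f_t+(\tilde\beta_t\cdot\D\varphi-\rho\varphi)(X_t)\ge e(X_t)$. Equality holds when nature selects a minimizing index. Hence, provided that $\E\disc\tilde f_t^+dt<\infty$ under every prior,
\begin{equation}\label{eval}
\mathcal E_x^\theta\Big[\disc e(X_t)dt\Big]\le\mathcal E_x^\theta\Big[\disc\tilde f_t\,dt\Big]-\varphi(x)\le\hat\E_x^\theta\Big[\disc e(X_t)dt\Big].
\end{equation}

\begin{theorem}
Assume (A1)--(A2). For $0\le\lambda\le1/e$, the function $V_\lambda$ is the unique solution in $\mathcal W$ of
\begin{equation}\label{hjb}
\rho v=H_\lambda(x,\D v)\quad\text{a.e.}
\end{equation}
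For $\lambda>0$ the Gibbs policy $\theta_\lambda(du|x)=\pi_\lambda(du|x,\D V_\lambda(x))$ is optimal. For $\lambda=0$ any Borel maximizer $u^*(x)$ of $\Psi(x,\cdot,\D V_0(x))$ is optimal. The functions
\[
\Phi_\lambda=(V_0-V_\lambda)/\ell,\qquad \ell=\lambda\ln(1/\lambda),
\]
are bounded in $\mathcal W$.
\end{theorem}

\begin{proof}
Fix $(x,j)$, and put $M=1+|x|^2+|j|$ and $F=H_0-\Psi\ge0$. By (A1), $|H_0|\le CM$ and $F\ge c|u|^2-CM$. So a zero of $F$ has squared norm at most $CM$, and $F$ is $CM$-Lipschitz within distance one of it. Since $U$ is the sum of a convex body and a cone, a ball of radius $\lambda$ centered in $U$ meets $U$ in volume at least $c\lambda^m$. Therefore
\[
c\lambda^me^{-CM}\le\int_Ue^{-F/\lambda}du\le\int_Ue^{-F/(2\lambda)}du\le\int_Ue^{-F}du\le e^{CM}.
\]
Jensen's inequality gives $\int F\,d\pi_\lambda\le2\lambda\ln\int e^{F/(2\lambda)}d\pi_\lambda\le C\ell M$. With \eqref{gibbs}, we obtain
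\begin{equation}\label{crude}
|H_\lambda-H_0|+\lambda|\mathcal H(\pi_\lambda)|\le C\ell M,\qquad\int|u|^2d\pi_\lambda\le CM .
\end{equation}

Minima, maxima and the map $\Psi\mapsto\lambda\ln\int e^{\Psi/\lambda}$ preserve the inequality required in Lemma 1(c). Thus \eqref{hjb} has a unique solution $v_\lambda\in\mathcal W$. Taking $\varphi=v_0$ and using \eqref{crude} gives $\|v_\lambda-v_0\|_{\mathcal W}\le C\ell$.

Now use \eqref{eval} with $f_i=r_i+\lambda\mathcal H(\theta)$ and $\varphi=v_\lambda$. For every admissible $\theta$ we have $e\le0$, by the Gibbs variational inequality if $\lambda>0$ and directly if $\lambda=0$. The stated policies, formed with $v_\lambda$, give $e=0$. They are admissible by the second moment bounds above and Lemma 1(a). Hence $v_\lambda=V_\lambda$ and these policies are optimal.
\end{proof}

\section{The Linear-Quadratic Case with Uncertain Correlation}
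Let $B=(B^1,B^2)$ have unit variances and correlation $s\in[-\delta,\delta]$, where $0\le\delta<1$. Consider
\begin{equation}\label{lq}
dY_t=dB_t^1+dB_t^2,\qquad dZ_t=(Y_t+u_t)\,dB_t^1+dB_t^2,\qquad r(y,z,u)=-(\rho z^2+u^2),\qquad U=\R .
\end{equation}
One may view $Z$ as a hedging error, $Y$ as a random exposure and $u$ as a costly hedge. This is a concave LQ problem with pure volatility uncertainty. Its coefficients are unbounded, but it reduces to a scalar problem that satisfies (A1)--(A2), namely the problem with state $y$ and models
\begin{equation}\label{red}
b_s=0,\qquad a_s=2(1+s),\qquad r_s=-u^2-(y+u)^2-2s(y+u)-1,\qquad s=\pm\delta .
\end{equation}

\begin{proposition}
The value function of \eqref{lq} is $-z^2+v_\lambda(y)$, where $v_\lambda$ is the value function of \eqref{red}. Every policy that is admissible for \eqref{red} has the same objective in both problems, apart from the term $-z^2$. The optimal Gibbs policy of both is
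\begin{equation}\label{lqpolicy}
\theta_\lambda(du|y)\ \propto\ \exp\Big(-\frac{2(u+y/2)^2+\delta\,|2(u+y)-v_\lambda''(y)|}{\lambda}\Big)du .
\end{equation}
The function $\tau(y)=y-v_0''(y)$ is an increasing bijection of $\R$, with difference quotients between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$. For $\lambda=0$, nature's saddle-point correlation $s^*(y)$ is the projection of $\tau(y)$ onto $[-\delta,\delta]$.
\end{proposition}

\begin{proof}
Under any prior of an admissible policy, $Z$ is a square-integrable martingale, so
\[
\E\disc\rho Z_t^2\,dt=z^2+\E\disc d\langle Z\rangle_t .
\]
This turns the objective of \eqref{lq} into that of \eqref{red}, minus $z^2$. Even if the policy depends on $z$, the process $Y$ is a $\mathcal B$-process. The last paragraph of the proof of Theorem 1 then bounds the objective by $-z^2+v_\lambda(y)$. If the policy depends on $y$ alone, every prior of \eqref{red} extends to one of \eqref{lq}: construct $Z$ with the prescribed joint covariance from $Y$ and an independent Brownian motion. This proves the first two claims. Formula \eqref{lqpolicy} follows by minimizing $r_s+(1+s)v_\lambda''$ over $s=\pm\delta$.

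The function $r_s+(1+s)v_0''$ is strongly concave in $u$ and affine in $s\in[-\delta,\delta]$, so maximum and minimum may be exchanged. Its maximum over $u$ is $-\frac12y^2-1+v_0''+\frac12s^2-s\tau$, which identifies $s^*$. Put
\[
\chi(\tau)=\max_{|s|\le\delta}\big(s\tau-\tfrac12s^2\big),\qquad \zeta(y)=v_0(y)+\frac{y^2}{2\rho}+\frac1\rho+\frac1{\rho^2}.
\]
Then $\tau=y+1/\rho-\zeta''$, and \eqref{hjb} becomes
\begin{equation}\label{zeta}
\rho\zeta=\zeta''-\chi(y+1/\rho-\zeta''),\qquad\text{that is,}\qquad \tau+\chi(\tau)=y+1/\rho-\rho\zeta(y).
\end{equation}
The function $\chi$ is $\delta$-Lipschitz. So the translate $\zeta(\cdot+a)$ has residual at most $\delta|a|$ in absolute value in the first equation, and $\rho\zeta$ is $\delta$-Lipschitz by Lemma 1(c). In the second equation, both sides therefore have slopes in $[1-\delta,1+\delta]$, as functions of $\tau$ and of $y$ respectively. This proves the claim about $\tau$.
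\end{proof}

For $\delta>0$, nature thus mixes the two extreme correlations exactly on the bounded nonempty interval
\begin{equation}\label{K}
K=\{y:|\tau(y)|<\delta\},
\end{equation}
and uses one of them elsewhere. The policy \eqref{lqpolicy} is not Gaussian.

\section{Exploration Cost under Vanishing Exploration}
The \emph{exploration cost} is the worst-case reward that the Gibbs policy gives up:
\[
\mathcal C_\lambda(x)=V_0(x)-J_0^{\theta_\lambda}(x).
\]
In \cite[(23)]{LFF} this loss is measured by
\[
\widehat{\mathcal C}_\lambda(x)=V_0(x)-V_\lambda(x)-\mathcal E_x^{\theta_\lambda}\Big[-\lambda\disc\mathcal H(\theta_\lambda(\cdot|X_t))\,dt\Big].
\]
Superadditivity of $\mathcal E$ gives $0\le\mathcal C_\lambda\le\widehat{\mathcal C}_\lambda$. The two agree when the entropy is constant, as in the LQ problem of \cite{LFF}. We treat both.

\subsection{Binding Models in the Non-Exploratory Problem}
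Fix $x$ and evaluate $\psi_i$ and $\Psi$ at $j=\D V_0(x)$. A model $k\le N$ is \emph{active} if $\psi_k(u^*)=\Psi(u^*)$, and we then put $g_k=D_u\psi_k(u^*)$. A constraint $k>N$ is active if $c_k(u^*)=0$, and we then put $g_k=Dc_k$. By the Karush--Kuhn--Tucker theorem there is a \emph{multiplier} $\mu\ge0$, indexed by the active set $A$, such that
\[
\sum_{k\in A,\ k\le N}\mu_k=1,\qquad\sum_{k\in A}\mu_kg_k=0 .
\]
\begin{itemize}
\item[(A3)] For a.e.\ $x$ the multiplier is unique, and there is $c(x)>0$ such that $\Psi(u)\le\Psi(u^*)-c(x)|u-u^*|^2$ on $U$.
\end{itemize}
This requires no uniformity in $x$, no concavity and no strict complementarity.

An index $k$ is \emph{binding} if $\mu_k>0$. Let $\nu(x)$ be the number of binding indices and $I(x)$ the set of binding models. We show in Appendix B that $1\le\nu\le m+1$. Put
\[
\kappa(x)=\frac{m+\nu(x)-1}{2},\qquad\beta_i^*(x)=\beta_i(x,u^*(x)),\qquad\bar\beta(x)=\sum_{i\in I(x)}\mu_i(x)\beta_i^*(x).
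\]
By Lemma 1(c), each of the following equations has a unique solution in $\mathcal W$:
\begin{equation}\label{limits}
\rho\Phi=\kappa+\bar\beta\cdot\D\Phi,\qquad
\rho\Pw=\kappa+\min_{i\in I(x)}\beta_i^*\cdot\D\Pw,\qquad
\rho\Pa=\kappa+\min_{i\le N}\beta_i^*\cdot\D\Pa .
\end{equation}
These equations involve only the non-exploratory problem. By Lemma 1(b), each solution is an expectation of $\disc\kappa(X_t)dt$ under the policy $u^*$. For $\Phi$, nature plays the mixture $\mu$. For $\Pw$, it minimizes over the priors that use only binding models, all of which are worst-case priors for $u^*$. For $\Pa$, it minimizes over all priors.

\subsection{The Logarithmic Term}
\begin{theorem}
Assume (A1)--(A3). As $\lambda\to0$, locally uniformly in $x$,
\[
\frac{V_0-V_\lambda}{\lambda\ln(1/\lambda)}\to\Phi,\qquad
\frac{\mathcal C_\lambda}{\lambda\ln(1/\lambda)}\to\Phi-\Pw,\qquad
\frac{\widehat{\mathcal C}_\lambda}{\lambda\ln(1/\lambda)}\to\Phi-\Pa .
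\]
Moreover $m/(2\rho)\le\Pa\le\Pw\le\Phi\le m/\rho$. If, for a.e.\ $x$, the number $\beta_i^*(x)\cdot\D\Phi(x)$ is the same for all $i\in I(x)$, then $\Phi=\Pw$. Otherwise $\Phi>\Pw$ everywhere, and the cost has exact order $\lambda\ln(1/\lambda)$ at every initial state.
\end{theorem}

The proof needs a Laplace expansion under perturbations of size $\ell$. Such perturbations can move the kink by much more than the width $\lambda$ of the policy across it.

\begin{lemma}
Fix a point $x$ at which (A3) and the equation for $V_0$ hold, and a bounded family $(j_\lambda)$. Let $\psi_i^\lambda,\Psi^\lambda,H^\lambda,\pi^\lambda$ denote $\psi_i,\Psi,H_\lambda,\pi_\lambda$ evaluated at $j=\D V_0(x)-\ell j_\lambda$. Put $\omega_\lambda=\rho V_0(x)-\ell\,\bar\beta\cdot j_\lambda$. As $\lambda\to0$, the following hold.
\begin{enumerate}
\item[(a)] For some $\mathcal Z\in(0,\infty)$ that does not depend on $(j_\lambda)$,
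\[
H^\lambda=\omega_\lambda-\kappa\ell+\lambda\ln\mathcal Z+o(\lambda),\qquad\int\Psi^\lambda d\pi^\lambda=\omega_\lambda-\kappa\lambda+o(\lambda).
\]
Consequently $\mathcal H(\pi^\lambda)=-\kappa\ln(1/\lambda)+\kappa+\ln\mathcal Z+o(1)$.
\item[(b)] $\int|u-u^*|d\pi^\lambda=O(\sqrt\lambda)$. Under $\pi^\lambda$, the ratio $(\psi_i^\lambda-\Psi^\lambda)/\ell$ tends in probability to $0$ if $i\in I$, and to $+\infty$ otherwise.
\item[(c)] Maximizers $\hat u_\lambda$ of $\Psi^\lambda$ tend to $u^*$, and $\psi_i^\lambda(\hat u_\lambda)=\omega_\lambda+O(\lambda)$ for $i\in I$.
\end{enumerate}
\end{lemma}

Lemma 2 is proved in Appendix B. We use it with $j_\lambda=\D\Phi_\lambda(x)$, so that $\pi^\lambda=\theta_\lambda(\cdot|x)$ and $H^\lambda=\rho V_\lambda(x)$. This family need not be bounded at a given $x$. However, by Theorem 1, the set $\{|\D\Phi_\lambda|>R\}$ meets a fixed ball in measure at most $CR^{-p}$, uniformly in $\lambda$. Apply the lemma to $\D\Phi_\lambda\mathbf 1_{\{|\D\Phi_\lambda|\le R\}}$ and then let $R\to\infty$. Every limit obtained for bounded families thus holds in measure on bounded sets.

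\begin{proof}[Proof of Theorem 2]
\emph{The value function.} By Lemma 2(a), the residual $\kappa+\bar\beta\cdot\D\Phi_\lambda-\rho\Phi_\lambda$ tends to zero in measure. It is bounded in $\mathcal Y$ by Theorem 1, so it is negligible. Lemma 1(a),(c) gives $\Phi_\lambda\to\Phi$ locally uniformly.

\emph{The cost $\mathcal C_\lambda$.} Apply \eqref{eval} with $\theta=\theta_\lambda$, $f_i=r_i$ and $\varphi=V_\lambda+\ell\Pw$. By \eqref{gibbs}, the residual satisfies
\begin{equation}\label{res}
\frac{e_\lambda}{\ell}=-\frac{\lambda\mathcal H(\theta_\lambda)}{\ell}+\int_U\min_i\Big[\frac{\psi_i^\lambda-\Psi^\lambda}{\ell}+\beta_i\cdot\D\Pw\Big]d\theta_\lambda-\rho\Pw .
\end{equation}
The first term is bounded in $\mathcal Y$ by \eqref{crude}, and tends to $\kappa$ by Lemma 2(a). The numbers $\psi_i^\lambda-\Psi^\lambda$ are nonnegative and one of them is zero. So the integrand is bounded in absolute value by $C|\D\Pw|$. By Lemma 2(b), the integral tends to $\min_{i\in I}\beta_i^*\cdot\D\Pw$. Equation \eqref{limits} now shows that $e_\lambda/\ell$ is negligible. Hence
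\[
J_0^{\theta_\lambda}=V_\lambda+\ell\Pw+o(\ell)=V_0-\ell(\Phi-\Pw)+o(\ell).
\]

\emph{The cost $\widehat{\mathcal C}_\lambda$.} Apply \eqref{eval} with $f_i=-\lambda\mathcal H(\theta_\lambda)/\ell$ and $\varphi=\Pa$. The residual is
\[
-\frac{\lambda\mathcal H(\theta_\lambda)}{\ell}+\int_U\min_i\beta_i\cdot\D\Pa\,d\theta_\lambda-\rho\Pa,
\]
which is negligible for the same reasons. So the lower expectation in the definition of $\widehat{\mathcal C}_\lambda$ is $\ell\Pa+o(\ell)$.

\emph{Order and positivity.} The chain of inequalities follows from $m/2\le\kappa\le m$ and the representation in Lemma 1(c). The residual of $\Phi$ in the equation for $\Pw$ is $\min_{i\in I}\beta_i^*\cdot\D\Phi-\bar\beta\cdot\D\Phi\le0$. Since $\mu_i>0$ on $I$, it vanishes exactly when the numbers $\beta_i^*\cdot\D\Phi$, $i\in I$, coincide. Lemma 1(c) gives the alternative.
\end{proof}

\begin{remark}
The bound $\Phi-\Pw\le m/(2\rho)$ is sharp for every $m$. Take $n=1$, $U=\R^m$, $N=m+1$ and $a_i=1$. Let $g_1,\dots,g_N$ be the vertices of a simplex with barycenter $0$. Put $r_i=-|u|^2+g_i\cdot u$ for $x<0$, and $r_i=-|u|^2+\mathbf 1_{\{i\ne1\}}$ for $x\ge0$. Choose constant drifts with $b_1=R$ and $N^{-1}\sum_ib_i=-R$. These data arise from \eqref{sde} with $\sigma=(1,0,\dots,0)$ and affinely independent diagonal matrices $\Sigma_i$ whose first entry is $1$.

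Here $V_0=0$ and $u^*=0$. On $x<0$ all models bind with equal weights and $\kappa=m$. On $x\ge0$ only model $1$ binds and $\kappa=m/2$. Start at $x=-1$ and let $R\to\infty$. The mixture $\mu$ keeps the state negative with probability tending to one, so $\Phi(-1)\to m/\rho$. Model $1$ binds everywhere and drives the state to the right, so $\Pw(-1)\to m/(2\rho)$.
\end{remark}

\subsection{When the Cost Is Linear in the Temperature}
In the next theorem, all binding models move the state in the same way. The logarithm is then absent, and we can identify the term of order $\lambda$.

\begin{theorem}
Assume (A1)--(A3) with $c(x)\ge c>0$, and let $\Psi(x,\cdot,\D V_0(x))$ be concave for a.e.\ $x$. Suppose that either
\begin{enumerate}
\item[(a)] $\beta_i$ does not depend on $i$, as happens when $N=1$; or
\item[(b)] $n=1$ and there is pure volatility uncertainty.
\end{enumerate}
Then $\mathcal C_\lambda/\lambda\to\Phi\in[m/(2\rho),m/\rho]$ locally uniformly. The limit equals $m/(2\rho)$ if $U=\R^m$ and either $N=1$, or (b) holds with $d=1$.
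\end{theorem}

\begin{proof}
Both cases have the following two properties.
\begin{itemize}
\item[(P1)] For a.e.\ $x$, every active model has $\beta_i^*=\bar\beta$.
\item[(P2)] The function $u\mapsto\Psi(x,u,j)-\Psi(x,u,j')$ has supremum norm and Lipschitz constant at most $C|j-j'|$.
\end{itemize}
They are immediate in case (a). In case (b), (P2) follows from
\[
\Psi(x,u,\D v)=r+bv'+\tfrac12(\min_ia_i)(v'')^+-\tfrac12(\max_ia_i)(v'')^- .
\]
If $V_0''(x)\ne0$, the active models have the same $a_i(x,u^*)$. If $V_0''(x)=0$, all $\psi_i$ coincide and uniqueness of the multiplier forces $N=1$. This proves (P1).

Let $\psi_i,\Psi$ be evaluated at $\D V_0$, and put $F=\rho V_0-\Psi$. Apply \eqref{eval} with $\theta=\theta_\lambda$, $f_i=r_i$ and $\varphi=V_0-\lambda\Phi$. Then
\[
\frac{e_\lambda}{\lambda}=-\int\frac F\lambda\,d\theta_\lambda+\int\min_i\Big[\frac{\psi_i-\Psi}{\lambda}-\beta_i\cdot\D\Phi\Big]d\theta_\lambda+\rho\Phi .
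\]
It suffices to show that this family is negligible.

For bounded $j_\lambda$, property (P1) gives $\Psi^\lambda(u^*)=\omega_\lambda$ for small $\lambda$. By (P2), $F=\omega_\lambda-\Psi^\lambda+O(\ell|u-u^*|)$. So the first integral tends to $\kappa$, by Lemma 2(a),(b). The second integrand is bounded by $C|\D\Phi|$. For $u$ near $u^*$ and small $\lambda$, only active models compete in its minimum, and one of them has $\psi_i=\Psi$. By (P1), the second integral tends to $-\bar\beta\cdot\D\Phi$. Thus $e_\lambda/\lambda\to0$ in measure.

It remains to dominate the first integral. We absorb a Lipschitz perturbation into quadratic growth, as is also done in \cite{ZO}. Since $F$ is convex and $F(u^*)=0$, the substitution $u=u^*+w/t$ shows that
\begin{equation}\label{mono}
t\mapsto t^m\int_Ue^{-tF}du\quad\text{is nondecreasing on }(0,\infty).
\end{equation}
Put $M=|\D\Phi_\lambda|$ and fix $1<\alpha<\min(2,p/n)$. By (P2), $\theta_\lambda\propto e^{-(F+R)/\lambda}$ for a function $R(u)$ with
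\[
|R|\le C\ell M\min(1,|u-u^*|)\le\tfrac12F+C\min\big(\ell M,(\ell M)^2\big)\le\tfrac12F+C\lambda M^\alpha .
\]
Jensen's inequality and \eqref{mono} give the required bound:
\[
\int\frac F{4\lambda}\,d\theta_\lambda\le\ln\frac{\int_Ue^{-F/(4\lambda)}du}{\int_Ue^{-3F/(2\lambda)}du}+CM^\alpha\le m\ln6+CM^\alpha .
\]

Finally, if $d=1$, distinct models have distinct $a_i$, so (P1) leaves one active model. In both of the last two cases of the statement we therefore have $\nu=1$ and $\Phi=m/(2\rho)$.
\end{proof}

\subsection{Exploration Cost in LQ Problems}
\begin{proposition}
In problem \eqref{lq}, $\mathcal C_\lambda=\lambda/(2\rho)$ if $\delta=0$. For every $\delta\in(0,1)$, every $\rho>0$ and every $(y,z)$,
\[
\lim_{\lambda\to0}\frac{\mathcal C_\lambda(y,z)}{\lambda\ln(1/\lambda)}=\Xi_\delta(y)>0 .
\]
For fixed $\rho$, as $\delta\to0$,
\[
\Xi_\delta(y)=\frac{\delta^2}{2\sqrt\rho}\,e^{-\sqrt\rho\,|y+1/\rho|}+O(\delta^3).
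\]
\end{proposition}

\begin{proof}
By Proposition 1 we may work with \eqref{red}. If $\delta=0$, the policy \eqref{lqpolicy} is Gaussian with mean $-y/2$ and variance $\lambda/4$. In \eqref{eval} with $\varphi=v_0$ we get $e=-\lambda/2$, which gives the first claim.

Let $\delta>0$. The functions $\psi_{\pm\delta}$ are strongly concave and their derivatives in $u$ differ by $4\delta$, so (A3) holds. With $K$ as in \eqref{K},
\[
\kappa=\tfrac12+\tfrac12\mathbf 1_K,\qquad\rho\Phi=\kappa+(1+s^*)\Phi'' .
\]
The constant $1/\rho$ has residual $\kappa-1\le0$, which is nonzero off $K$. Lemma 1(c) gives $\rho\Phi<1$, so $\Phi''<0$ on $K$. The numbers $(1\pm\delta)\Phi''$ therefore differ on $K$, and Theorem 2 shows that $\Xi_\delta=\Phi-\Pw>0$ everywhere.

Since $\rho\Pw<1$, we also have $(\Pw)''<0$ on $K$, and the minimum in its equation is attained there at $s=\delta$. Let $\underline s=\delta$ on $K$ and $\underline s=s^*$ elsewhere. Subtracting the two equations gives
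\begin{equation}\label{Xi}
\rho\Xi_\delta-(1+\underline s)\Xi_\delta''=\mathbf 1_K\,\frac{(\delta-\tau)(1-\rho\Phi)}{1+\tau}.
\end{equation}
Suppose that a bounded $\varphi\in\mathcal W$ solves $\rho\varphi-(1+s)\varphi''=f$, where $|s(y)|\le\delta$. Then $\rho\varphi-\varphi''=(f+s\rho\varphi)/(1+s)$. Convolving with $\mathcal G(y)=e^{-\sqrt\rho|y|}/(2\sqrt\rho)$ gives, for small $\delta$, first $\|\varphi\|_\infty\le C\|f\|_{L^1}$ and then
\[
\varphi=\mathcal G*f+O(\delta\|f\|_{L^1}).
\]
Proposition 1 gives $\tau'=1+O(\delta)$, so $|K|=O(\delta)$. Taking $\varphi=\Phi-1/(2\rho)$ yields $\rho\Phi=\frac12+O(\delta)$. The right side of \eqref{Xi} is thus nonnegative with integral
\[
\big(\tfrac12+O(\delta)\big)\int_{-\delta}^\delta(\delta-\tau)\,d\tau=\delta^2+O(\delta^3).
\]
Finally, the zero function has residual at most $\delta|y+1/\rho|$ in absolute value in \eqref{zeta}. Hence $\zeta(-1/\rho)=O(\delta)$ and $\tau(-1/\rho)=O(\delta)$, so $K$ lies within $O(\delta)$ of $-1/\rho$. Since $\mathcal G$ is Lipschitz, the expansion follows.
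\end{proof}

In the scalar model of \cite{LFF}, a sign constraint on the action is enough to make their measure of the cost depend on the uncertainty.

\begin{proposition}
Let $dx_t=dB_t$, where $B$ is scalar with volatility in $[\underline\sigma,\overline\sigma]$ and $0<\underline\sigma<\overline\sigma$. Let $r=-(u-x)^2$ and $U=[0,\infty)$. As $\lambda\to0$,
\[
\mathcal C_\lambda(0)\sim\frac{3\lambda}{4\rho},\qquad
\widehat{\mathcal C}_\lambda(0)\sim\frac{\overline\sigma-\underline\sigma}{4\rho(\overline\sigma+\underline\sigma)}\,\lambda\ln\frac1\lambda .
\]
\end{proposition}

\begin{proof}
Let $W$ be a standard Brownian motion. The function $-\E\disc((x+\overline\sigma W_t)^-)^2dt$ has a negative second derivative and solves \eqref{hjb} for $\lambda=0$, so it is $V_0$. Only the model $\overline\sigma$ is active, and the constraint binds exactly for $x<0$. Thus Theorems 2 and 3 apply with $\kappa=\frac12+\frac12\mathbf 1_{\{x<0\}}$, and $\Phi(0)=3/(4\rho)$ by symmetry of $W$. Substitution in \eqref{limits} shows that
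\[
2\rho\Pa(x)=
\begin{cases}
2-\dfrac{\overline\sigma}{\overline\sigma+\underline\sigma}\,e^{\sqrt{2\rho}\,x/\overline\sigma},&x<0,\\[2mm]
1+\dfrac{\underline\sigma}{\overline\sigma+\underline\sigma}\,e^{-\sqrt{2\rho}\,x/\underline\sigma},&x\ge0,
\end{cases}
\]
since the two pieces and their first derivatives agree at $0$. Evaluating $\Phi-\Pa$ at $0$ completes the proof.
\end{proof}

\subsection{Removing the Logarithm}
An agent often trains with a randomized policy and then deploys its mode. This keeps the logarithmic loss, because that loss comes from the entropy reward contained in $V_\lambda$.

\begin{proposition}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] If $\hat u_\lambda(x)$ is a Borel maximizer of the density of $\theta_\lambda(\cdot|x)$, then
\[
\liminf_{\lambda\to0}\frac{V_0-J_0^{\hat u_\lambda}}{\lambda\ln(1/\lambda)}\ge\Phi-\Pw .
\]
\item[(b)] Let $\theta_\lambda^0(du|x)=\pi_\lambda(du|x,\D V_0(x))$. Then $\mathcal H(\theta_\lambda^0)-\mathcal H(\theta_\lambda)\to0$ in measure on bounded sets. If $\Psi(x,\cdot,\D V_0(x))$ is concave for a.e.\ $x$, then
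\[
V_0-J_0^{\theta_\lambda^0}\le m\lambda/\rho .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Both policies are admissible, by the second moment bounds in the proof of Theorem 1.

(a) Use \eqref{eval} with $f_i=r_i$ and $\varphi=V_\lambda+\ell\Pw$. The residual satisfies
\[
\frac{e_\lambda}\ell=\min_i\Big[\frac{\psi_i^\lambda(\hat u_\lambda)-H^\lambda}{\ell}+\beta_i(x,\hat u_\lambda)\cdot\D\Pw\Big]-\rho\Pw .
\]
This is bounded in $\mathcal Y$ by \eqref{crude}, because $\min_i\psi_i^\lambda(\hat u_\lambda)=H_0(x,\D V_\lambda)$. Restricting the minimum to $i\in I$ gives an upper bound that tends to zero in measure, by Lemma 2(a),(c). So $e_\lambda^+/\ell$ is negligible and $J_0^{\hat u_\lambda}\le V_\lambda+\ell\Pw+o(\ell)$. Theorem 2 gives the claim.

(b) The entropies agree up to $o(1)$ by Lemma 2(a), applied with $j_\lambda=0$ and with $j_\lambda=\D\Phi_\lambda$. Let $F=\rho V_0-\Psi(x,\cdot,\D V_0)$ be convex. Differentiating the logarithm of the function in \eqref{mono} at $t=1/\lambda$ gives $\int F\,d\theta_\lambda^0\le m\lambda$. This is the convex form of an inequality of Kalai and Vempala \cite{KV}. In \eqref{eval} with $\varphi=V_0$ we therefore have $e\ge-m\lambda$.
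\end{proof}

\section{Conclusion}
Under (A1)--(A3), the entropy of the optimal policy is $-\kappa(x)\ln(1/\lambda)$ to leading order. When the binding models disagree about the expected future of $\kappa$, the agent hedges its entropy reward and loses an amount of order $\lambda\ln(1/\lambda)$. This happens in a two-dimensional LQ problem under arbitrarily small correlation uncertainty. It cannot happen in the scalar LQ problem of \cite{LFF}, where a single model binds. Proposition 4 suggests that a robust actor--critic method should use entropy to spread its actions but leave it out of the critic.

Several cases remain open. We have not treated a nature that cannot react to the sampled action, covariance sets that are not polytopes, or state dimension at least three without (A2). When $\Phi=\Pw$ but Theorem 3 does not apply, we have shown only that the cost is $o(\lambda\ln(1/\lambda))$.

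\section*{Appendix A: Proof of Lemma 1}
We use three results of Krylov \cite[Ch.~2, Secs.~3, 6 and 10]{Krylov}. They concern It\^o processes in $\R^n$ with bounded drift and bounded, uniformly positive definite covariance rate.
\begin{itemize}
\item[(K1)] $\E\disc|f(X_t)|dt\le C\|f\|_{L^n(\R^n)}$, where $C$ depends only on $n$, $\rho$ and the bounds.
\item[(K2)] A stochastic differential equation with Borel coefficients obeying such bounds has a weak solution.
\item[(K3)] It\^o's formula holds, up to exit times from balls, for functions in $W^{2,p}_{\rm loc}$ with $p\ge n$.
\end{itemize}
The use of a Cordes condition to obtain strong solutions is classical; see \cite{MPS}.

\begin{proof}
(a) For small $c>0$ we have $\E\disc e^{c|X_t-x|}dt\le C$. Let $s>n$. Apply H\"older's inequality and (K1) on each unit lattice cube $Q$ to get
\[
\E\disc|f(X_t)|dt\le C\sum_Qe^{-c\operatorname{dist}(x,Q)}\|f\|_{L^s(Q)} .
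\]
Taking $s=p$ gives the first claim. For a negligible family, take $n<s<p/\alpha$. Then $\|e_\lambda\|_{L^s(Q)}\to0$ by Vitali's theorem. These norms grow at most polynomially in $\operatorname{dist}(0,Q)$, uniformly in $\lambda$, so the sum tends to zero.

(b) By Morrey's inequality, $|\varphi|+|D\varphi|\le C(1+|x|^2)$. Apply (K3) to $e^{-\rho t}\varphi(X_t)$. Part (a) and the moment bounds for $X$ allow us to remove the localization and let $t\to\infty$.

(c) Let $\beta=(b,\frac12a):\R^n\to\mathcal B$ be Borel. The minimizer in the definition of $\mathcal B$ is $t=\tr a/|a|^2$, which is bounded. For compactly supported $w\in W^{2,p}$,
\[
\|D^2w\|_{L^p}\le C_p\|\Delta w\|_{L^p}\le C_p\|t\tr(aD^2w)\|_{L^p}+C_p\varepsilon\|D^2w\|_{L^p},
\]
so $\|D^2w\|_{L^p}\le C\|\tr(aD^2w)\|_{L^p}$. Now let $w\in\mathcal W$ and $f=\rho w-\beta\cdot\D w$. The cutoff and interpolation argument in the proof of \cite[Thm.~9.11]{GT} needs only this inequality and bounded coefficients. It gives
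\[
\|w\|_{W^{2,p}(Q)}\le C\big(\|f\|_{L^p(3Q)}+\|w\|_{L^p(3Q)}\big)
\]
for unit cubes $Q$. By (K2) and (b), $w(x)=\E\disc f(X_t)dt$ for a $\mathcal B$-process. With (a), we conclude that $\|w\|_{\mathcal W}\le C\|f\|_{\mathcal Y}$.

For $v,\varphi\in\mathcal W$, the difference $H(x,\D v)-H(x,\D\varphi)$ lies between the minimum and the maximum of $\beta\cdot\D(v-\varphi)$ over $\mathcal B$. By convexity it equals $\beta(x)\cdot\D(v-\varphi)$ for some $\beta(x)\in\mathcal B$, and the choice of least norm is Borel. If $v$ is a solution, then $w=v-\varphi$ satisfies $\rho w-\beta\cdot\D w=e$. This yields the estimate, the representation and uniqueness.

If $e\le0$, then $w\le0$ and $\beta\cdot\D w-\rho w\ge0$. By the strong maximum principle \cite[Thm.~9.6]{GT}, a $W^{2,n}_{\rm loc}$ subsolution that attains a nonnegative maximum is constant. So $w(x)=0$ at one point would imply $w\equiv0$ and $e=0$ a.e.

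For existence, define $\mathcal T_s:\mathcal W\to\mathcal Y$ by $\mathcal T_sv=\rho v-\frac{1-s}2\Delta v-sH(\cdot,\D v)$, $0\le s\le1$. The argument above gives $\|v-v'\|_{\mathcal W}\le C\|\mathcal T_sv-\mathcal T_sv'\|_{\mathcal Y}$, uniformly in $s$. The map $\mathcal T_0$ is onto, by convolution with the Brownian resolvent kernel. If $\mathcal T_s$ is onto, the equation $\mathcal T_{s'}v=f$ can be written as
\[
v=\mathcal T_s^{-1}\big(f+(s-s')(\mathcal T_1-\mathcal T_0)v\big).
\]
Since $\mathcal T_1-\mathcal T_0$ is Lipschitz, the right side is a contraction whenever $|s-s'|$ is below a fixed threshold. After finitely many steps, $\mathcal T_1$ is onto.
\end{proof}

\section*{Appendix B: Proof of Lemma 2}
We rescale by $\lambda$ in some directions and by $\sqrt\lambda$ in the others, as for Laplace integrals with a boundary maximum; see \cite{BG}. Before rescaling, we translate by a vector of order $\ell$ that restores the ties between the binding models. Constants here may depend on $x$ and on the bound for $(j_\lambda)$. The functions $\psi_i,\Psi$ are evaluated at $\D V_0(x)$.

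\begin{proof}
\emph{Step 1: Geometry.} Let $S\subset A$ be the set of binding indices and $T=\operatorname{span}\{g_k:k\in S\}$. Uniqueness of $\mu$ has three consequences.

First, every linear relation $\sum_St_kg_k=0$ is a multiple of $\mu$. Indeed, $\mu+\epsilon\big(t-(\sum_It_i)\mu\big)$ is a multiplier for small $\epsilon$. So $\dim T=\nu-1\le m$, the vectors $g_k$ with $k\in S\setminus I$ are linearly independent, and
\[
\kappa=\dim T+\tfrac12\dim T^\perp .
\]

Second, there is $\eta_0\in T^\perp$ with $g_k\cdot\eta_0>0$ for all $k\in A\setminus S$. Otherwise, by Gordan's alternative, a nontrivial nonnegative combination of these $g_k$ lies in $T$. Adding a small multiple of the resulting relation to $\mu$ and normalizing would give another multiplier.

Third,
\begin{equation}\label{sharp}
\max_{i\in I}(-g_i\cdot y)\ge c|y|\quad\text{whenever }y\in T\text{ and }g_k\cdot y\ge0\text{ for all }k\in S\setminus I .
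\end{equation}
For if the maximum is nonpositive, then $\sum_S\mu_kg_k\cdot y=0$ forces $g_k\cdot y=0$ for all $k\in S$, and so $y=0$. Compactness gives \eqref{sharp}.

\emph{Step 2: Translation and rescaling.} Put $z_k=(\beta_k^*-\bar\beta)\cdot j_\lambda$ for active models and $z_k=0$ for active constraints. Since $\sum_S\mu_kz_k=0$, the system $g_k\cdot\xi=z_k$, $k\in S$, has a unique solution in $T$. Subtracting a large multiple of $\eta_0$, we get bounded vectors $\xi_\lambda$ with
\begin{equation}\label{shift}
g_k\cdot\xi_\lambda=z_k\quad(k\in S),\qquad g_k\cdot\xi_\lambda\le z_k\quad(k\in A\setminus S).
\end{equation}
Write
\[
u=u^*+\ell\xi_\lambda+w,\qquad w=\lambda y+\sqrt\lambda\,\eta,\qquad y\in T,\ \eta\in T^\perp .
\]
Then $du=\lambda^\kappa dy\,d\eta$. Set $F_\lambda(y,\eta)=(\omega_\lambda-\Psi^\lambda(u))/\lambda$ if $u\in U$, and $F_\lambda=+\infty$ otherwise.

\emph{Step 3: Pointwise limit.} Fix $(y,\eta)$. A binding constraint has $c_k(u)=\lambda g_k\cdot y$. An active constraint that does not bind has $c_k(u)=\sqrt\lambda\,g_k\cdot\eta+O(\ell)$. For $u\in U$, Taylor's formula, \eqref{shift} and $\ell\sqrt\lambda=o(\lambda)$ give
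\[
\psi_i^\lambda(u)-\omega_\lambda=
\begin{cases}
\lambda\big(g_i\cdot y+\frac12\eta^\top D_u^2\psi_i(u^*)\eta\big)+o(\lambda),&i\in I,\\
\sqrt\lambda\,g_i\cdot\eta+O(\ell),&i\in A\setminus S,\ i\le N.
\end{cases}
\]
For inactive indices, $c_k(u)$ and $\psi_i^\lambda(u)-\omega_\lambda$ have positive limits. Let
\[
\mathcal D=\{(y,\eta):\ g_k\cdot y>0\ (k\in S\setminus I),\quad g_k\cdot\eta>0\ (k\in A\setminus S)\}.
\]
This set is open and, by Step 1, nonempty. We conclude that $F_\lambda\to F_0$ a.e., where $F_0=+\infty$ off $\mathcal D$ and
\[
F_0(y,\eta)=\max_{i\in I}\big(-g_i\cdot y-\tfrac12\eta^\top D_u^2\psi_i(u^*)\eta\big)\quad\text{on }\mathcal D .
\]

\emph{Step 4: Domination.} We claim that, for small $\lambda$ and all $u\in U$,
\begin{equation}\label{quad}
\omega_\lambda-\Psi^\lambda(u)\ge c|w|^2-C\ell^2 .
\end{equation}
Fix a small $\epsilon>0$. If $|w|\ge\epsilon$, the claim follows from (A3) and $|\Psi^\lambda-\Psi|\le C\ell$. If $|w|<\epsilon$, consider $u'=u^*+w=u-\ell\xi_\lambda$. It satisfies the active constraints by \eqref{shift}, and the others because $\epsilon$ is small. For the same reason, $\Psi(u')=\psi_i(u')$ for some active model $i$. For this $i$, \eqref{shift} gives
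\[
\Psi^\lambda(u)\le\psi_i(u')+\ell\,g_i\cdot\xi_\lambda-\ell\,\beta_i^*\cdot j_\lambda+C\ell(|w|+\ell)
\le\Psi(u')-\ell\,\bar\beta\cdot j_\lambda+C\ell(|w|+\ell).
\]
Now (A3) and Young's inequality prove \eqref{quad}.

For $i\in I$ and all $u\in U$, the derivative bounds in (A1) also give
\begin{equation}\label{lin}
|\psi_i^\lambda(u)-\omega_\lambda-\lambda g_i\cdot y|\le C(|w|^2+\ell^2).
\end{equation}
By \eqref{sharp}, it follows that $\omega_\lambda-\Psi^\lambda(u)\ge c\lambda|y|-C(|w|^2+\ell^2)$. Add a small multiple of this inequality to \eqref{quad}. Since $\ell^2\le C\lambda$, we obtain
\begin{equation}\label{dom}
F_\lambda\ge c\big(|y|+|w|^2/\lambda\big)-C\ge c\big(|y|+|\eta|^2\big)-C .
\end{equation}

\emph{Step 5: Conclusion.} By dominated convergence,
\[
\int e^{-F_\lambda}\to\mathcal Z:=\int e^{-F_0}\in(0,\infty),\qquad\int F_\lambda e^{-F_\lambda}\to\int F_0e^{-F_0}.
\]
Since $F_0(ty,\sqrt t\,\eta)=tF_0(y,\eta)$, we have $\int e^{-tF_0}=t^{-\kappa}\mathcal Z$, and hence $\int F_0e^{-F_0}=\kappa\mathcal Z$. Together with the Jacobian $\lambda^\kappa$ and \eqref{gibbs}, this proves (a).

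The moment bound in (b) follows from \eqref{dom}. The density of $(y,\eta)$ under $\pi^\lambda$ converges in $L^1$ to $e^{-F_0}/\mathcal Z$, which is carried by $\mathcal D$. On $\mathcal D$, Step 3 shows that $(\psi_i^\lambda-\Psi^\lambda)/\ell$ tends pointwise to $0$ for $i\in I$ and to $+\infty$ for the other models. This proves (b).

Finally, $\min F_\lambda$ is bounded above, by Step 3. At a minimizer, \eqref{dom} gives $|y|+|w|^2/\lambda\le C$. Then \eqref{lin} proves (c).
\end{proof}

\end{document}
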